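# MAGNITUDE IN NEARLY LINEAR TIME: A MULTILEVEL SOLVER FOR SHORTEST-PATH KERNELS ON MINOR-FREE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positional encodings derived from graph magnitude are compact but expensive: one number per node is obtained from all-pairs distances and a dense linear solve. We prove that the cost is nearly linear on planar graphs, and on every class that excludes a fixed minor. For every fixed scale and ridge, the MagResPE residual can be computed to error $\varepsilon$ in $n\,\mathrm{polylog}(n/\varepsilon)$ expected arithmetic operations. The degrees are unrestricted, the kernel may be dense and indefinite, and the normal equations may have condition number of order $n^2$. The solver applies to every bounded kernel that depends on truncated shortest-path distance. It splits the space of node signals into levels on which the kernel norm and the cost of an update are inversely proportional. We also prove a converse. Under the Orthogonal Vectors hypothesis, computing the residual to inverse-polynomial error requires $n^{2-o(1)}$ operations at every fixed scale and ridge, even at maximum degree three. Under this hypothesis, a class closed under topological minors therefore admits nearly linear high-accuracy computation exactly when it excludes a minor.

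## 1 INTRODUCTION

Graph Transformers receive much of their structural information through positional encodings (PEs) (Ying et al., 2021; Ma et al., 2023). MagResPE (Anonymous, 2026) derives a node PE from metric magnitude (Leinster, 2013; 2019). It solves a ridge regression problem for the kernel $Z_q(u,v)=q^{D(u,v)}$, where $D$ is shortest-path distance, and records the correction to a weighting that is exact on forests.

This turns the whole shortest-path metric into a representation of linear size. The saving does not extend to the computation, which uses quadratic memory and cubic time. The authors of MagResPE identify this cost as their main practical limitation. We ask: *on which graphs can the encoding be computed about as quickly as it can be written down?*

Fast distance queries and fast matrix-vector products do not settle this question, because an ill-conditioned system must still be solved. Our main observation is that, on a minor-free graph, the directions responsible for the poor conditioning are cheap to update. We split $\mathbb R^n$ into $O(\log n)$ orthogonal levels. Up to polylogarithmic factors, the kernel has norm at most $2^j$ on level $j$, and an exact gradient step on that level costs $n/2^j$. An accelerated method needs about $2^j$ visits to level $j$, so each level costs about $n$ in total.

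**Contributions.**

- We give a nearly linear high-accuracy solver for ridge systems in shortest-path kernels on minor-free graphs (Theorem 2). It needs no embedding, decomposition or degree bound.
- We compute MagResPE at every fixed scale in nearly linear time and memory. The same holds for the raw magnitude weighting when the smallest singular value of $Z_q$ is bounded below (Theorem 3).
- We prove a conditional quadratic lower bound for the residual itself on subcubic graphs (Theorem 4). This gives a dichotomy for all classes closed under topological minors (Corollary 5).

## 2 RELATED WORK

### 2.1 Magnitude and fast kernel computation

Andreeva et al. (2025) approximate the magnitude of point sets by iterative and greedy schemes. Huntsman et al. (2026) evaluate hierarchical low-rank solvers experimentally on Euclidean data. We know of no earlier nearly linear bound for graph magnitude or its ridge residual on planar graphs.

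Fast products with functions of shortest-path distance have been developed for trees and graphs of bounded genus (Choromanski et al., 2024; 2026). Related results cover matrices of bounded VC-dimension or twin-width (Anand et al., 2025; Bonnet et al., 2026). Our contribution is the solve, whose total cost matches that of one product up to polylogarithmic factors. The solver of Spielman & Teng (2014) requires diagonal dominance, and nested dissection (Lipton et al., 1979) requires sparsity. Magnitude kernels have neither property in general.

### 2.2 Sparse graph structure and coordinate methods

We use the weak coloring bound of van den Heuvel et al. (2017) and a profile bound of Joret & Rambaud (2024), which rests on Bousquet & Thomassé (2015). Lemma 8 adapts the guarding argument of Joret & Rambaud and Reidl et al. (2019). Our hubs are built by ball growing (Awerbuch & Peleg, 1990). A related nearly linear decomposition appears in arXiv:2612.36862. The telescoping kernel representation follows the pattern of Beylkin et al. (1991).

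The iteration is accelerated coordinate descent with square-root sampling (Allen-Zhu et al., 2016; Nesterov & Stich, 2017). Combining such methods with data structures goes back to the Laplacian solvers of Kelner et al. (2013) and Lee & Sidford (2013). The new step is a decomposition of shortest-path kernels, together with their squares, that makes the sampled updates cheap.

Our lower bound starts from the diameter reduction of Roditty & Vassilevska Williams (2013), with degrees reduced by trees as in Evald & Dahlgaard (2016). Backurs et al. (2017) prove related hardness for Gaussian kernel regression. Here the graph determines both the matrix and the right-hand side, so the reduction can choose neither freely.

## 3 PRELIMINARIES AND MOTIVATION

### 3.1 Graph notation and cost model

Let $G=(V,E)$ be a simple undirected graph on $n\ge2$ vertices, given by adjacency lists. Write $A$ for its adjacency matrix, $d_v$ for degrees, and $\Delta=\mathrm{diag}(d_v)$. For an integer $R\ge1$, let $D_R(u,v)$ equal $D(u,v)$ if this is at most $R$, and $\infty$ otherwise. Balls of a subgraph are measured in that subgraph. Norms are Euclidean or spectral unless marked.

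A *radius-$R$ kernel* is a matrix $M(u,v)=f(D(u,v))$, where $|f|\le1$ and $f(d)=0$ for $d>R$, including $d=\infty$. The values of $f$ are given as a table.

We count real arithmetic and ordinary word operations at unit cost. Fix $t\ge4$. The notation $\widetilde O$ hides a polynomial in $R$ and $\log n$ that depends only on $t$.

### 3.2 The magnitude residual

For $q\in(0,1)$, let $Z_q(u,v)=q^{D(u,v)}$, with $q^\infty=0$. If $Z_q$ is invertible, the magnitude weighting is $Z_q^{-1}\mathbf 1$, and its sum is the magnitude. Anonymous (2026) defines the forest reference, defect and residual by

$$
b_q(v)=1-\frac{q\,d_v}{1+q},\qquad e_q=\mathbf 1-Z_qb_q,\qquad r_{q,\lambda}=(Z_q^2+\lambda I)^{-1}Z_qe_q. \tag{1}
$$

The MagResPE channel is $\phi(r_{q,\lambda}/q^2)$, where $\phi(s)=\mathrm{sgn}(s)\log(1+|s|)$.

Simple planar graphs show the difficulties. On a star, every entry of $Z_q$ is at least $q^2$, so $\|Z_q\|\ge q^2n$, while $1-q^2$ is an eigenvalue. The normal equations thus have condition number $\Omega(n^2)$. On $K_{2,3}$, the kernel is indefinite for $q>1/\sqrt2$.

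### 3.3 Two properties of minor-free graphs

Given a linear order of $V$, a vertex $p$ is *weakly $\rho$-reachable* from $v$ if $p$ is the least vertex of some $v$–$p$ path of length at most $\rho$. The *$R$-profile* of $v$ on a set $X$ is $(D_R(v,x))_{x\in X}$. We use two published facts about $K_t$-minor-free graphs.

**(F1)** For every $\rho\ge1$, there is an order in which at most $2(t-3)(\rho+1)^{t-1}$ vertices are weakly $\rho$-reachable from each vertex (van den Heuvel et al., 2017, Theorem 1.4).

**(F2)** At most $1+((R+1)|X|)^{t-1}$ distinct $R$-profiles occur on any set $X$ (Joret & Rambaud, 2024, Corollary 9 of the arXiv version).

By (F1) with $\rho=1$, these graphs have degeneracy $O_t(1)$. We can therefore orient their edges with bounded outdegree in linear time, and then extract any induced subgraph in time linear in its order.

## 4 A MULTILEVEL SOLVER FOR SHORTEST-PATH KERNELS

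### 4.1 Hubs and distance profiles

Put $J=\lfloor\log_2n\rfloor$. We construct nested hub sets $V=S_0\supseteq\dots\supseteq S_J$. The set $S_j$ has $O(n/2^j)$ vertices, and after its removal every radius-$R$ ball has $\widetilde O(2^j)$ vertices.

Let $\mathcal P_j$ partition $V$ by $R$-profiles on $S_j$. Let $\mathcal V_j$ be the space of vectors constant on its classes, and $\Pi_j$ the orthogonal projection onto $\mathcal V_j$. Vectors in $\mathcal V_j$ are stored with one number per class. The partitions become coarser as $j$ grows, and $\Pi_0=I$. With $\Pi_{J+1}=0$, the matrices

$$
Q_j=\Pi_j-\Pi_{j+1},\qquad 0\le j\le J,
$$

are mutually orthogonal projections summing to $I$.

### 4.2 Kernel norm and update cost

**Proposition 1.** *Let $M$ be a radius-$R$ kernel of a $K_t$-minor-free graph. In $\widetilde O(n)$ deterministic operations one can construct the partitions, an integer $\kappa=\widetilde O(1)$ and a data structure such that, for $0\le j\le J$:*

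1. $|\mathcal P_j|=\widetilde O(n/2^j)$;
2. $\|MQ_j\|\le8\kappa2^j$;
3. *for $x\in\mathcal V_j$, the vector $\Pi_jM^2x$ can be computed exactly in $\widetilde O(n/2^j)$ operations.*

*Any product $Mx$ costs $\widetilde O(n)$. The same holds for a principal submatrix of $M$, with the partitions restricted to its index set.*

A vector in the range of $Q_j$ sums to zero on each class of $\mathcal P_{j+1}$. Its interactions through $S_{j+1}$ therefore cancel, and the remaining interactions lie in small balls. This gives part 2. Part 3 needs more, because $Mx$ is generally not in $\mathcal V_j$ and there is no time to write it down.

### 4.3 Randomized level updates

Let $H=M^2+\lambda I\succeq\mu I$, where $0\le\lambda\le1$ and $0<\mu\le1$. Set

$$
s_j=9\kappa2^j,\qquad s=\sum_{j=0}^Js_j,\qquad p_j=\frac{s_j}{s},\qquad \theta=\frac{\sqrt\mu}{s}.
$$

To solve $Hx=y$, start from $x=z=0$. Each step samples $j$ with probability $p_j$ and sets

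$$
\begin{aligned}
w&=\frac{x+\theta z}{1+\theta}, & g&=Q_j(Hw-y),\\
x^+&=w-\frac{g}{s_j^2}, & z^+&=(1-\theta)z+\theta w-\frac{\theta g}{\mu p_j}.
\end{aligned} \tag{2}
$$

**Computation.** The iterates are maintained implicitly. A step on level $j$ costs $\widetilde O(n/2^j)$, and $p_j=O(2^j/n)$. The expected cost of a step is thus $\widetilde O(1)$, although it may change every coordinate. Appendix A.3 gives the implementation.

## 5 ON WHICH GRAPHS IS MAGNITUDE CHEAP?

### 5.1 Nearly linear time when a minor is excluded

**Theorem 2.** *Let $M$ be a radius-$R$ kernel of a $K_t$-minor-free graph on $n$ vertices, or a principal submatrix of one. Let $\lambda\in[0,1]$ and $\mu\in(0,1]$ be given with $H=M^2+\lambda I\succeq\mu I$. For every $y$ and $\varepsilon\in(0,1)$, a randomized algorithm returns $x$ with $\|Hx-y\|\le\varepsilon\|y\|$. It uses $\widetilde O(n)$ memory and*

$$
\widetilde O\!\left(\frac n{\sqrt\mu}\log\frac2{\mu\varepsilon}\right)
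$$

*expected operations. The error bound holds on every run.*

For a positive ridge one may always take $\mu=\lambda$. The bound does not involve $\|M\|$, which can be of order $n$.

**Theorem 3.** *For each $t$ there is a constant $c_t$ with the following property. Let $G$ be $K_t$-minor-free, let $q,\varepsilon\in(0,1)$, and let $\lambda\in(0,1]$. Then $r_{q,\lambda}$ can be computed to Euclidean error $\varepsilon$ in*

$$
O_t\!\left(\frac n{\sqrt\lambda}\left(\frac{\log(2n/(\lambda\varepsilon))}{1-q}\right)^{c_t}\right) \tag{3}
$$

*expected operations. If $\sigma\in(0,1]$ is a given lower bound on the smallest singular value of $Z_q$, the same holds for $Z_q^{-1}\mathbf 1$, with $\sigma^2$ in place of $\lambda$.*

Since $\phi$ is 1-Lipschitz, error $q^2\varepsilon$ in the residual gives error $\varepsilon$ in its channel. Every fixed scale bank therefore costs $n\,\mathrm{polylog}(n/\varepsilon)$. This covers planar graphs and graphs of bounded genus or bounded treewidth. The proofs are in Appendices A.3 and A.4.

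### 5.2 A quadratic barrier and a dichotomy

The Orthogonal Vectors (OV) problem asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one from each list. The OV hypothesis states that no randomized algorithm solves it in $N^{2-\delta}\mathrm{poly}(d)$ operations for any $\delta>0$. We assume it in our cost model. Its word-RAM form follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005), and for rational $q,\lambda$ our reduction also runs in that model.

**Theorem 4.** *Fix $q\in(0,1)$ and $\lambda>0$. There is $c=c(q)$ with the following property. Suppose that, for some $\delta\in(0,1)$, the residual $r_{q,\lambda}$ can be computed to entrywise error $n^{-c}$ in $O(n^{2-\delta})$ operations on graphs of maximum degree three. Then OV can be solved in $N^{2-\delta}\mathrm{poly}(d,\log N)$ operations.*

The hard graphs have girth $\Omega(\log n)$. So although the residual vanishes on forests, being locally a forest does not make it easy to compute accurately. Appendix A.5 gives the proof.

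**Corollary 5.** *Fix $q\in(0,1)$ and $\lambda\in(0,1]$, and let $\mathcal C$ be a class closed under topological minors. If $\mathcal C$ excludes some minor, then $r_{q,\lambda}$ can be computed on $\mathcal C$ to any inverse-polynomial error in $n\,\mathrm{polylog}\,n$ expected operations. Otherwise, under the OV hypothesis, error $n^{-c(q)}$ cannot be achieved in $O(n^{2-\delta})$ operations for any $\delta>0$.*

*Proof.* The first case is Theorem 3. In the second, every graph is a minor of a member of $\mathcal C$. A minor of maximum degree three is also a topological minor (Diestel, 2017, Section 1.7). Hence $\mathcal C$ contains all subcubic graphs, and Theorem 4 applies. □

## 6 CONCLUSION

On minor-free graphs, magnitude encodings require neither all-pairs distances nor dense linear algebra. The large part of the kernel acts through few distance profiles, and this offsets its poor conditioning. Under the OV hypothesis, the result extends to no other class closed under topological minors. It remains open whether the factor $\lambda^{-1/2}$ can be made polylogarithmic on planar graphs.

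## A PROOFS

In A.1–A.4, the graph $G$ is $K_t$-minor-free.

### A.1 Construction of the hub hierarchy

**Lemma 6.** *There is an explicit integer $\kappa=\widetilde O(1)$ with the following property. Given $T\subseteq V$ and $K\ge1$, one can deterministically compute in $\widetilde O(n)$ operations a set $S=\mathrm{Split}(T,K)$ such that $|S|\le\kappa|T|/K$ and every radius-$4R$ ball of $G-S$ contains at most $K$ vertices of $T$.*

*Proof.* Assume $T\neq\emptyset$, and call its vertices terminals. Put

$$
m=\lceil\log_2n\rceil,\qquad \rho=8Rm(m+1),\qquad k=2(t-3)(\rho+1)^{t-1}.
$$

Give $v$ the weight $\nu(v)=1/n+\mathbf 1_T(v)/|T|$, so that $\nu(V)=2$.

*Covering an induced subgraph $\Gamma$.* In a working copy of $\Gamma$, choose a vertex $c$ and the least $i\ge0$ with

$$
\nu\big(B(c,8R(i+1))\big)\le(1+1/m)\,\nu\big(B(c,8Ri)\big).
$$

Since $\nu(c)\ge1/n$ and $(1+1/m)^{m(m+1)}\ge2n$, we have $i<m(m+1)$. Output the outer ball as a *cluster*, with its BFS tree of depth at most $\rho$. Remove the inner ball from the working copy, and repeat until it is empty.

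The inner balls are disjoint, so the clusters have total weight at most $(1+1/m)\nu(\Gamma)$. Every set inducing a subgraph of $\Gamma$ of diameter at most $8R$ lies in a cluster, namely the first whose inner ball meets it. Each search scans only edges within its cluster, so the cover costs $O_t(n\,\nu(\Gamma))$.

*The recursion.* Start with $S=\emptyset$ and process $\Omega=V$. A set $\Omega$ with $N\le K$ terminals needs no work. If $N>K$, put $\Gamma=G[\Omega]$ and repeat the following round.

Cover $\Gamma$. If every cluster has at most $N/2$ terminals, process the clusters recursively and stop. Otherwise take the BFS tree of a cluster with more than $N/2$ terminals. Delete from $\Gamma$, and add to $S$, every vertex whose subtree contains at least $N/(2k)$ terminals. There are at most $2k$ such vertices at each depth, hence at most $2k(\rho+1)$ in all.

*The number of rounds.* Fix the order from (F1) for radius $\rho$. It is used only in the analysis. Call a vertex *popular* if it is weakly $\rho$-reachable from at least $N/(2k)$ terminals of $\Omega$. By double counting, at most $2k^2$ vertices are popular.

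In a deletion round, consider the least vertex on the tree path from the root to each terminal. It is weakly $\rho$-reachable from both ends, so there are at most $k$ possibilities. One of them serves more than $N/(2k)$ terminals. That vertex is popular and is deleted. Thus $\Omega$ has at most $2k^2$ deletion rounds.

*Accounting.* Terminal counts halve, so work occurs at no more than $m$ recursion depths. The sets at one depth have total weight at most $2(1+1/m)^m<6$. At most $6|T|/K$ of them have more than $K$ terminals. The size bound follows with $\kappa=24mk^3(\rho+1)$, and the total cost is $O_t(mk^2n)$.

Finally, a radius-$4R$ ball of $G-S$ induces a subgraph of diameter at most $8R$ and avoids every deletion. It passes intact into a cluster at each stage, until it lies in a set with at most $K$ terminals. □

Define $S'_0=V$ and

$$
S'_{j+1}=\mathrm{Split}(S'_j,4\kappa)\cup\mathrm{Split}(V,4\kappa2^j).
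$$

By induction $|S'_j|\le n/2^j$, so $S'_{J+1}=\emptyset$. For $0\le j\le J+1$, put $S_j=\bigcup_{i=j}^{J+1}S'_i$ and $G_j=G-S_j$. The *level* $\ell(v)$ is the largest $j$ with $v\in S_j$. Thus $G_j$ is induced by the vertices of level below $j$. Lemma 6 gives:

- **(H1)** $|S_j|\le2n/2^j$.
- **(H2)** Every radius-$4R$ ball of $G_j$ has at most $2\kappa2^j$ vertices.
- **(H3)** Every radius-$4R$ ball of $G_{j+1}$ contains at most $4\kappa$ vertices of level $j$.

### A.2 Profiles and proof of the compression statement

Let $W(v)$ consist of the vertices $a$ joined to $v$ by a walk of length at most $4R$ on which no level exceeds $\ell(a)$. By (H3), $|W(v)|\le4\kappa(J+1)$.

Call $a\in S_j$ a *$j$-gate* of $v$ if $D(v,a)\le R$ and no other vertex of $S_j$ lies on any shortest $v$–$a$ path. Every $j$-gate of $v$ belongs to $W(v)$. If $a\in S_j$ and $D(v,a)\le R$, then

$$
D(v,a)=D(v,a')+D(a',a)\quad\text{for some $j$-gate $a'$ of $v$.} \tag{4}
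$$

Indeed, among the vertices of $S_j$ on shortest $v$–$a$ paths, take $a'$ closest to $v$.

**Lemma 7.** *In $\widetilde O(n)$ operations one can compute all sets $W(v)$, all gates and all partitions $\mathcal P_j$. Afterwards any value $D_R(u,v)$ costs $\widetilde O(1)$.*

*Proof.* From each $a$, run BFS to depth $4R$ in $G_{\ell(a)+1}$, recording the distances $\delta(v,a)$. The cost is $O_t(\sum_v|W(v)|)$, after forming the graphs $G_j$. The minimum of $\delta(u,a)+\delta(v,a)$ over $a\in W(u)\cap W(v)$ is at least $D(u,v)$. Equality holds when $D(u,v)\le R$, by taking a vertex of highest level on a shortest path. This answers distance queries.

By (4), a vertex $a\in W(v)\cap S_j$ within distance $R$ of $v$ is a gate exactly when no other $a'\in W(v)\cap S_j$ satisfies $D(v,a)=D(v,a')+D(a',a)$. So all gates can be found. The profile of $v$ on $S_j$ determines its gates and their distances from $v$. By (4), these in turn determine the profile. Sorting the gate lists, with distances, yields $\mathcal P_j$. □

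Put $\tau=1+\big(4\kappa(J+1)(R+1)\big)^{t-1}=\widetilde O(1)$.

**Lemma 8.** *Fix $j\le J$.*

1. *If $\ell(a)=j$, the radius-$R$ ball of $a$ in $G_{j+1}$ meets at most $\tau$ classes of $\mathcal P_j$.*
2. *There are at most $|S_j|+1$ families, each of at most $\tau$ classes of $\mathcal P_j$, such that every radius-$R$ ball of $G_j$ is covered by one family.*

*Proof.* For $a\in S_j$, let $\mathcal F_a$ be the family of classes whose $j$-gates all lie in $W(a)$. By (4), for vertices of these classes the profile on $W(a)$ determines the profile on $S_j$. Hence $|\mathcal F_a|\le\tau$ by (F2). Add one more family, containing the class with no gates if that class exists.

For part 1, let $v$ lie in the ball and let $a'$ be a $j$-gate of $v$. There is a walk from $a$ through $v$ to $a'$ of length at most $2R$ whose vertices other than $a'$ have level at most $j\le\ell(a')$. Hence $a'\in W(a)$, and $\mathcal F_a$ covers the ball.

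For part 2, consider a radius-$R$ ball of $G_j$ with center $c$. If none of its vertices has a gate, use the extra family. Otherwise let $a$ have least level among all their gates. Each such gate is joined to $c$ by a walk of length at most $2R$ whose other vertices have level below $j$. Concatenating two of these walks shows that every such gate lies in $W(a)$. So $\mathcal F_a$ covers the ball. □

*Proof of Proposition 1.* Every vertex outside $S_j$ lies in a ball of $G_j$. Lemma 8 and (H1) therefore give

$$
|\mathcal P_j|\le|S_j|+\tau(|S_j|+1)=\widetilde O(n/2^j).
$$

*The norm bound.* For $0\le j\le J+1$, define

$$
D^{(j)}(u,v)=\min_{a\in S_j}\big(D(u,a)+D(a,v)\big),\qquad Y_j(u,v)=f\big(D^{(j)}(u,v)\big),\qquad E_j=M-Y_j.
$$

Then $Y_0=M$ and $Y_{J+1}=0$. The entry $Y_j(u,v)$ depends only on the profiles of $u$ and $v$ on $S_j$, so $Y_j=Y_j\Pi_j$.

If $E_j(u,v)\ne0$, then $D(u,v)\le R$ and $D(u,v)<D^{(j)}(u,v)$. A shortest path then avoids $S_j$, so

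$$
E_j(u,v)\ne0\ \Longrightarrow\ u\notin S_j\text{ and $v$ lies in the radius-$R$ ball of $u$ in }G_j. \tag{5}
$$

The matrix $E_j$ is symmetric with entries in $[-2,2]$. Bounding row sums by (H2) gives $\|E_j\|\le4\kappa2^j$. Since $Y_{j+1}Q_j=0$, we obtain $\|MQ_j\|=\|E_{j+1}Q_j\|\le8\kappa2^j$.

*Interactions through hubs.* Let $U_j$ be the matrix whose columns are the indicators of the classes of $\mathcal P_j$. There is a unique matrix $B_j$ with

$$
Y_j-Y_{j+1}=U_jB_jU_j^\top.
$$

If the left side is nonzero at $(u,v)$, then $D^{(j)}(u,v)\le R$ and $D^{(j)}(u,v)<D^{(j+1)}(u,v)$. A walk attaining $D^{(j)}(u,v)$ then avoids $S_{j+1}$. So $u$ and $v$ lie in the radius-$R$ ball in $G_{j+1}$ of some vertex of level $j$.

By Lemma 8(1), $B_j$ has at most $\tau^2|S_j|$ nonzero entries. Fixing a representative $u$ and applying (H3) shows that each row has at most $4\kappa\tau$. The searches in Lemma 7 list all candidate positions. Each entry costs $\widetilde O(1)$: by (4), a value $D^{(j)}(u,v)\le R$ is attained at a $j$-gate of $u$, and likewise for $j+1$.

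Write $U_{j+1}=U_jC_j$, where $C_j$ has one nonzero entry per row. Then $Y_j=U_j\widehat Y_jU_j^\top$, where

$$
\widehat Y_J=B_J,\qquad \widehat Y_j=B_j+C_j\widehat Y_{j+1}C_j^\top.
$$

This recursion applies $\widehat Y_j$ to a vector in $\sum_{i\ge j}\widetilde O(n/2^i)=\widetilde O(n/2^j)$ operations. The case $j=0$ applies $M$.

*The square of the kernel.* We have

$$
E_jU_j=\sum_{i<j}U_iB_i\,(U_i^\top U_j).
$$

Each of the three factors has $\widetilde O(1)$ nonzero entries per row. We can therefore form $E_jU_j$ in $\widetilde O(n)$ operations. Summing over its rows, we can also form

$$
F_j=U_j^\top E_jU_j,\qquad F'_j=(E_jU_j)^\top(E_jU_j).
$$

By (5), row $u$ of $E_jU_j$ is supported on classes that meet the radius-$R$ ball of $u$ in $G_j$. The class of $u$ also meets that ball. So the row and column of every nonzero entry of $F_j$ or $F'_j$ belong to a common family of Lemma 8(2). Both matrices thus have at most $\tau^2(|S_j|+1)=\widetilde O(n/2^j)$ nonzero entries.

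Let $\Lambda_j=U_j^\top U_j$, the diagonal matrix of class sizes. Expanding $M=Y_j+E_j$ gives

$$
U_j^\top M^2U_j=\Lambda_j\widehat Y_j\Lambda_j\widehat Y_j\Lambda_j+\Lambda_j\widehat Y_jF_j+F_j\widehat Y_j\Lambda_j+F'_j. \tag{6}
$$

Every factor can be applied in $\widetilde O(n/2^j)$ operations. For $x=U_j\xi$, the class values of $\Pi_jM^2x$ are $\Lambda_j^{-1}U_j^\top M^2U_j\xi$. This proves part 3.

For a principal submatrix, restrict $Y_j$, $E_j$ and the rows of $U_j$ to its index set, and discard empty classes. Form $\Lambda_j,F_j,F'_j$ afterwards. All identities, support bounds and norm bounds above remain valid. □

### A.3 Proof of the solver theorem

Let $x_*=H^{-1}y$, and define

$$
\mathcal L(x)=\tfrac12(x-x_*)^\top H(x-x_*),\qquad \Phi(x,z)=\mathcal L(x)+\tfrac\mu2\|z-x_*\|^2.
$$

The next lemma is the standard estimate for accelerated coordinate descent. We prove it in the block form needed here.

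**Lemma 9.** *A step of (2) satisfies $\mathbb E\,\Phi(x^+,z^+)\le(1-\theta)\Phi(x,z)$.*

*Proof.* Put $\nabla=Hw-y$ and $\bar z=(1-\theta)z+\theta w$. Proposition 1 gives $Q_jHQ_j\preceq s_j^2Q_j$. Hence

$$
\mathbb E\,\mathcal L(x^+)\le\mathcal L(w)-\sum_j\frac{p_j}{2s_j^2}\|Q_j\nabla\|^2.
$$

Since $\mathbb E[g/p_j]=\nabla$,

$$
\tfrac\mu2\mathbb E\|z^+-x_*\|^2=\tfrac\mu2\|\bar z-x_*\|^2-\theta\langle\nabla,\bar z-x_*\rangle+\sum_j\frac{\theta^2}{2\mu p_j}\|Q_j\nabla\|^2.
$$

The two sums cancel, because $\theta^2/(\mu p_j)=p_j/s_j^2$. From $\theta(z-w)=w-x$ we get

$$
\theta(\bar z-x_*)=(1-\theta)(w-x)+\theta(w-x_*).
$$

Consequently,

$$
\begin{aligned}
\mathbb E\,\Phi(x^+,z^+)\le{}&(1-\theta)\big(\mathcal L(w)+\langle\nabla,x-w\rangle\big)\\
&+\theta\big(\mathcal L(w)+\langle\nabla,x_*-w\rangle\big)+\tfrac\mu2\|\bar z-x_*\|^2.
\end{aligned}
$$

The first bracket is at most $\mathcal L(x)$ by convexity. The second is at most $-\frac\mu2\|w-x_*\|^2$ by strong convexity. Finally, $\|\bar z-x_*\|^2\le(1-\theta)\|z-x_*\|^2+\theta\|w-x_*\|^2$. Adding these bounds proves the lemma. □

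**Lemma 10.** *After $\widetilde O(n)$ initialization, a step of (2) on level $j$ can be executed exactly in $\widetilde O(n/2^j)$ operations, using $\widetilde O(n)$ memory.*

*Proof.* Let $X=[x\ \ z]$. A step has the form

$$
w=Xa,\qquad X^+=X\Theta-g\,c_j^\top,
$$

for fixed vectors $a,c_j\in\mathbb R^2$ and a fixed $2\times2$ matrix $\Theta$, read off from (2). Precompute all $\Pi_jy$. For each $i$, maintain:

- a two-column matrix $\bar X_i$ with columns in the range of $Q_i$, stored on $\mathcal P_i$;
- a $2\times2$ matrix $\Theta_i$ with $Q_iX=\bar X_i\Theta_i$;
- for each $k\ge i$, the matrix $\Pi_kH\bar X_i$, stored on $\mathcal P_k$.

Initially $\bar X_i=0$ and $\Theta_i=I$. When $j$ is sampled, compute

$$
\Pi_jHw=\sum_{i\le j}(\Pi_jH\bar X_i)\Theta_ia+\Pi_jH\Big(\sum_{i>j}\bar X_i\Theta_ia\Big).
$$

The first sum uses stored matrices with $|\mathcal P_j|$ rows. The vector in parentheses lies in $\mathcal V_j$, so Proposition 1(3) handles the second term. Averaging over the classes of $\mathcal P_{j+1}$ then gives $g=(I-\Pi_{j+1})(\Pi_jHw-\Pi_jy)$.

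Now replace each $\Theta_i$ by $\Theta_i\Theta$. Then replace $\bar X_j$ by $\bar X_j\Theta_j-gc_j^\top$ and reset $\Theta_j=I$. Recompute $\Pi_jH\bar X_j$ by Proposition 1(3), and obtain $\Pi_kH\bar X_j$ for $k>j$ by successive averaging. No other stored quantity changes. Each of these operations costs $\widetilde O(n/2^j)$. □

*Proof of Theorem 2.* We have $s\le18\kappa n$ and $p_j\le2^{j+1}/n$. By Lemma 10, a step has expected cost $\widetilde O(1)$.

Initially $\Phi\le\|y\|^2/\mu$. Since $\|H\|\le n^2+1$, we always have $\|Hx-y\|^2\le2(n^2+1)\Phi$. By Lemma 9, after

$$
\left\lceil\frac{s}{\sqrt\mu}\log\frac{4(n^2+1)}{\mu\varepsilon^2}\right\rceil
$$

steps we have $\mathbb E\|Hx-y\|^2\le\varepsilon^2\|y\|^2/2$. Markov's inequality gives the required accuracy with probability at least $1/2$.

Write out $x$ and test its residual using two products with $M$. If the test fails, restart independently. The expected number of runs is at most two. □

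### A.4 From truncated kernels to magnitude

*Proof of Theorem 3.* Let $M$ agree with $Z_q$ at distances at most $R$ and vanish elsewhere. Then $\|Z_q-M\|\le nq^R$.

Put $\psi(x)=x/(x^2+\lambda)=\mathrm{Re}\,(x+\mathrm i\sqrt\lambda)^{-1}$. The resolvent identity gives

$$
\|\psi(Z_q)-\psi(M)\|\le nq^R/\lambda,
$$

and also $\|\psi(M)\|\le1/\lambda$. We have $\|b_q\|\le n^{3/2}$, and both $e_q$ and $e'=\mathbf 1-Mb_q$ have norm at most $2n^{5/2}$. Therefore

$$
\|r_{q,\lambda}-\psi(M)e'\|\le\frac{nq^R}\lambda\big(2n^{5/2}+n^{3/2}\big)\le\frac{3n^4q^R}\lambda.
$$

This is at most $\varepsilon/2$ for $R=\lceil(1-q)^{-1}\log(6n^4/(\lambda\varepsilon))\rceil$.

Apply Theorem 2 with $\mu=\lambda$, $y=Me'$ and tolerance $\lambda\varepsilon/(4n^4)$. Since $\|y\|\le2n^4$, the output is within $\varepsilon/2$ of $\psi(M)e'$. The cost has the form (3).

For the raw weighting, choose the least $R$ with $2\sigma^{-2}n^{3/2}q^R\le\varepsilon/2$. Then $\|Z_q-M\|\le\sigma/2$, so $M^2\succeq\sigma^2I/4$ and

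$$
\|Z_q^{-1}\mathbf 1-M^{-1}\mathbf 1\|\le\varepsilon/2.
$$

Apply Theorem 2 with $\lambda=0$, $\mu=\sigma^2/4$, $y=M\mathbf 1$ and tolerance $\mu\varepsilon/(2n^{3/2})$. □

### A.5 Proof of the lower bound

We first show that the ridge solve can be undone cheaply when the girth is large. For distinct $u,v$ in one component, let $c_v(u)$ count the neighbors of $u$ that are closer to $v$.

**Lemma 11.** *Let $G$ be bipartite and subcubic, with girth at least $4L$. Then*

$$
e_q(v)=\sum_{u:\,0<D(u,v)<\infty}\big(c_v(u)-1\big)\,q^{D(u,v)}. \tag{7}
$$

*Given $\widetilde r$ with $\|\widetilde r-r_{q,\lambda}\|_\infty\le q^{4L}$, one can compute $e_q$ to error $O_{q,\lambda}(n^{5/2}q^{4L})$ in $O(nL)$ operations.*

Identity (7) is the bipartite case of the BFS-shell identity of Anonymous (2026, Lemma 8). The matrix $T_q$ below is the forest inverse from their Proposition 4.

*Proof.* Let

$$
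T_q=\frac{I-qA+q^2(\Delta-I)}{1-q^2},\qquad \Psi=I-T_qZ_q.
$$

The matrix $\Psi$ vanishes on the diagonal and between components. For any other pair $(u,v)$, the vertex $u$ has $c=c_v(u)$ neighbors closer to $v$ and $d_u-c$ farther away. Thus

$$
\Psi(u,v)=-q^{D(u,v)}\,\frac{1+(d_u-1)q^2-c-(d_u-c)q^2}{1-q^2}=(c-1)\,q^{D(u,v)}.
$$

Since $T_q\mathbf 1=b_q$, we have $e_q=\Psi^\top\mathbf 1$, which is (7).

If $c\ge2$, there is a cycle of length at most $2D(u,v)$, so $D(u,v)\ge2L$. Hence $\|\Psi\|\le\gamma:=2nq^{2L}$ and $\|e_q\|\le\gamma\sqrt n$.

The vector $r=r_{q,\lambda}$ minimizes $\|Z_qr-e_q\|^2+\lambda\|r\|^2$. Comparison with zero gives $\|Z_qr-e_q\|\le\|e_q\|$ and $\|r\|\le\|e_q\|/\sqrt\lambda$. Multiplying the normal equation $Z_q(Z_qr-e_q)+\lambda r=0$ by $T_q$ yields

$$
(Z_q+\lambda T_q)r-e_q=\Psi(Z_qr-e_q).
$$

Let $Z'$ be $Z_q$ truncated to distances below $2L$. Then $\|Z_q-Z'\|\le\gamma$, so

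$$
\|(Z'+\lambda T_q)r-e_q\|\le(1+\lambda^{-1/2})\,\gamma^2\sqrt n.
$$

Replacing $r$ by $\widetilde r$ adds $O_{q,\lambda}(n^{3/2}q^{4L})$ to the error.

It remains to apply $Z'$. By the girth bound, each non-backtracking walk of length $k<2L$ is the unique shortest path between its ends. So $Z'=\sum_{k<2L}q^kA_k$, where the non-backtracking walk counts satisfy

$$
A_0=I,\quad A_1=A,\quad A_2=A^2-\Delta,\quad A_{k+1}=AA_k-(\Delta-I)A_{k-1}\quad(k\ge2).
$$

This recurrence computes $Z'\widetilde r$ in $O(nL)$ operations. □

*Proof of Theorem 4.* Let the lists be $x_1,\dots,x_N$ and $y_1,\dots,y_N$. By repeating vectors and adding zero coordinates, assume $N=2^h$ and $d=2^k$ with $k\ge2$ even. We may assume that $N$ is large and $d\le N$, since otherwise brute force meets the bound. Put $L=Ch$, where $C$ is a fixed even integer with $C\ge8+7/\log_2(1/q)$.

*Construction.* The graph $G^-$ has three kinds of parts.

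- Each vector has a complete binary tree of depth $k$, with leaves indexed by coordinates. The roots are $\alpha_i$ for $x_i$ and $\beta_i$ for $y_i$.
- Each coordinate has a complete binary tree of depth $h+1$. The leaves of its left half are indexed by the $x_i$, and those of its right half by the $y_i$.
- For each entry equal to one, a *link*, meaning a new path of length $L$, joins the two corresponding leaves.

To obtain $G^+$, add a complete binary *collector* tree of depth $h$, and link its $i$th leaf to $\beta_i$ for every $i$.

Both graphs are subcubic. They are bipartite, because links have even length and all attachment points in one tree have the same depth parity. Contracting the trees and replacing links by edges gives a simple bipartite graph with the vectors on one side. So every cycle uses at least four links, and the girth is at least $4L$. Each graph has at least $N$ vertices and at most $n=O(NdL)$.

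*Distances.* Fix $\alpha=\alpha_i$. Call $\beta_l$ *near* if $x_i\cdot y_l\ne0$. In both graphs, a near root is at distance exactly

$$
D_0=2L+2k+2h+2
$$

from $\alpha$, and every other $\beta_l$ is at distance at least $4L$. This holds because a path from $\alpha$ to $\beta_l$ uses an even number of links, and a path with two links passes through a shared coordinate and has length $D_0$. Our choice of $C$ gives $D_0+L+h<4L$.

*Comparing the defects.* Apply (7) at $\alpha$ in both graphs. In each, the vertices at distance at least $4L$ contribute a number in $[0,2nq^{4L}]$.

A path from $\alpha$ that leaves $G^-$ and returns uses at least four links. So the vertices of $G^-$ at distance below $4L$ have the same distances and the same values $c_\alpha$ in both graphs. Their contributions cancel.

The collector and its links form a rooted tree $\mathcal T$ whose leaves $\beta_l$ all have the same depth. For a new vertex at distance below $4L$ from $\alpha$, that distance is $D_0$ plus its distance in $\mathcal T$ to the near leaves. If it has no near leaf below it, its only closer neighbor is its parent in $\mathcal T$. Otherwise its closer neighbors are exactly those children whose subtrees contain a near leaf.

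Let $\mathcal B_i$ be the set of internal collector vertices for which both child subtrees contain a near leaf. Measuring heights within the collector, we obtain

$$
\Big|\,e_q^{G^+}(\alpha_i)-e_q^{G^-}(\alpha_i)-\sum_{v\in\mathcal B_i}q^{D_0+L+\mathrm{height}(v)}\Big|\le2nq^{4L}. \tag{8}
$$

*The gap.* If $x_i$ has no orthogonal partner, the sum in (8) equals the known number $\sum_{m=1}^h2^{h-m}q^{D_0+L+m}$. If $x_i\cdot y_l=0$, the parent of the $l$th collector leaf is missing from $\mathcal B_i$. The sum is then smaller by at least

$$
q^{D_0+L+1}\ge q^{3L+4h+3}.
$$

Take $c=4C\log_2(1/q)$, so that $N^{-c}=q^{4L}$. Run the assumed algorithm on $G^+$ and $G^-$, using entrywise medians of repeated runs if it can fail. By Lemma 11 and (8), we obtain all $N$ sums with error

$$
O_{q,\lambda}(n^{5/2}q^{4L})=O_{q,\lambda}(N^6q^{4L}).
$$

The ratio of this error to the gap is $O_{q,\lambda}(N^6q^{(C-4)h})=O_{q,\lambda}(1/N)$. Thresholding therefore decides OV. The total cost is $O(n^{2-\delta}+nL)=N^{2-\delta}\mathrm{poly}(d,\log N)$. □

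## B LIMITATIONS

The results are asymptotic, and we report no implementation. The polylogarithmic factors are large and have not been optimized. The upper bounds count arithmetic operations, and we do not analyze floating-point rounding. They depend polynomially on $1/\lambda$ and $1/(1-q)$, so they do not give a nearly linear bound for the raw weighting near a singular scale. The lower bound is conditional and concerns inverse-polynomial error. It leaves constant-error approximation on general sparse graphs open.
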